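\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[boxed]{algorithm2e}
\usepackage{fullpage,amssymb,amsthm,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{A Quadratic Quantum Speedup in the Number of Iterations\\ for Convex Optimization with Sparse Gradients}
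\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and de Wolf sped up Lasso by making each iteration of a classical method cheaper, and asked whether quantum algorithms can also reduce the number of iterations. We show that they can, quadratically, for all convex functions with sparse gradients. If the gradients have $\ell_1$-norm at most~1 and at most $r$ nonzero entries, then $\tO(\sqrt{rd}/\eps)$ function evaluations suffice to find an $\eps$-minimizer over any convex subset of $[-1,1]^d$. For constant $r$ and $\eps$ this is optimal up to polylog-factors, whereas classical algorithms need $\Omega(d)$ queries even when they also receive gradients. Under an additional constraint $\|x\|_1\le k$, the $\sqrt d$ can be replaced by $\sqrt k$, at the price of a worse dependence on~$\eps$. As an application, we minimize integer-valued submodular functions of bounded range on $n$ elements with $\tO(\sqrt n)$ queries, which is again optimal up to polylog-factors.
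\end{abstract}

\section{Introduction}

\subsection{The number of iterations in convex optimization}

An iterative method for minimizing a convex function $f$ picks a point, obtains the value and a (sub)gradient of $f$ there, and uses these to pick the next point. Its running time is the number of iterations times the cost of one iteration. Quantum algorithms usually improve the second factor. For example, the Lasso algorithm of Chen and de Wolf~\cite{CW21} keeps all $\cO(1/\eps)$ iterations of the Frank-Wolfe method and speeds up the search performed in each of them. Their paper ends by asking for an iterative method where the first factor can be reduced significantly.

The standard way to make this precise is to treat $f$ as a black box and count queries~\cite{NY83}. For general convex functions there are strong negative results. Quantum algorithms cannot improve on subgradient descent in very high dimension~\cite{GKNS21}, and they cannot improve polynomially on cutting-plane methods at high accuracy~\cite{ACF26,Chi26}. The hard functions in those papers have dense gradients. Here we consider the opposite case.

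Call a convex $f:\R^d\to\R$ \emph{$r$-sparse} if at every point it has a subgradient with $\ell_1$-norm at most~1 and at most $r$ nonzero entries. The positions of these entries are unknown and vary from point to point, so $f$ typically depends on all $d$ variables. Up to scaling, the following functions are sparse:
\begin{itemize}
\item the largest violation in a system of Lipschitz convex constraints on few variables each, such as the worst-case loss of linear regression on sparse data points;
\item the support function of a polytope with sparse vertices, which is what a Frank-Wolfe iteration computes (the vertices of the $\ell_1$-ball have one nonzero entry);
\item the Lov\'asz extension of a submodular function with small integer values;
\item the functions $\max_i z_ix_i$ with $z\in\{-1,1\}^d$, which show that subgradient descent is optimal among classical algorithms.
\end{itemize}

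\subsection{Our results}

We obtain a quadratic saving in the number of queries for this whole class. Table~\ref{tab:results} lists the bounds. When $r$, $\eps$ and $M$ are constants, each upper bound matches the corresponding lower bound up to polylog-factors.

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline
$r$-sparse $f$, & Classical~\cite{NY83}: $\cO(d\log(1/\eps))$ & Classical: $\Omega(d)$\\
$\|x\|_\infty\le1$ & Quantum [\emph{this work}]: $\tO(\sqrt{rd}/\eps)$ & Quantum: $\Omega(\sqrt d)$\\
\hline
$r$-sparse $f$, & Classical~\cite{NY83}: $\cO(k/\eps^2)$ & Classical: $\Omega(k)$\\
$\|x\|_\infty\le1$, $\|x\|_1\le k$ & Quantum [\emph{this work}]: $\tO(\sqrt{rk}/\eps^{2.5})$ & Quantum: $\Omega(\sqrt k)$\\
\hline
Submodular, integer & Classical~\cite{ALS20}: $\tO(nM^2)$ & Classical: $\Omega(n)$\\
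values in $[-M,M]$ & Quantum [\emph{this work}]: $\tO(\sqrt nM^{2.5})$ & Quantum: $\Omega(\sqrt n)$\\
\hline
\end{tabular}
\caption{Numbers of queries. In the first two rows the classical algorithms receive subgradients and all lower bounds allow them, while our algorithms use only function values. The lower bounds use known hard instances and are proved in Section~\ref{sec:lower}.}
\label{tab:results}
\end{table}

\subsubsection{Convex functions with sparse gradients}

Our main result (Theorem~\ref{thm:main}) finds an $\eps$-minimizer of an $r$-sparse function over a known convex subset of $[-1,1]^d$ with $\tO(\sqrt{rd}/\eps)$ evaluations. For constant $r$ this is, up to polylog-factors, the square root of the $\cO(d/\eps^2)$ iterations of subgradient descent. For constant $r$ and $\eps$ it beats every classical first-order method quadratically. This answers the question of Chen and de Wolf in the black-box sense. With a Lasso-type constraint $\|x\|_1\le k$ the dependence on $d$ becomes polylogarithmic (Corollary~\ref{cor:l1}). By duality we also save quadratically on the number of Frank-Wolfe oracle calls needed to certify the minimum of a non-smooth loss (Corollary~\ref{cor:fw}).

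The algorithm treats the sublevel set $\{x:f(x)\le\ell\}$ as a room with very stiff walls, puts a quantum particle inside, and slowly lowers $\ell$. Convexity bounds the total force that the walls exert by $\cO(d/\eps^2)$. Only the walls depend on $f$. If $V$ is their potential and $\psi$ is the state, then the number of queries needed to simulate them is governed by $\|V\psi\|$, which can be far smaller than $\|V\|$.

The heart of the paper is a design in which $\|V\psi\|^2$ obeys essentially the same bound as the force, however stiff the walls are. It has three ingredients. First, the kinetic energy is the \emph{$\ell_1$-norm} of the momentum. Second, the walls absorb slightly. The particle is very unlikely to be lost, but absorption puts a term $-\|V\psi\|^2$ into the energy balance. The price is an error term, which by sparsity is at most about $r$ times the squared $\ell_2$-norm of the momentum. Third, we pay for this error by \emph{cooling}: at random times we move the walls back a little and use the extra room to slow down all fast coordinates at once. Cooling makes no queries.

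The gain is in the number of queries. The number of gates is polynomial, but we have not tried to make it small. The result also does not improve the running time of Lasso itself, whose loss is smooth and has dense gradients.

\subsubsection{Submodular functions}

For a submodular $F:2^{[n]}\to\{-M,\ldots,M\}$ we find an exact minimizer with $\tO(\sqrt nM^{2.5})$ evaluations of $F$ (Theorem~\ref{thm:sfm}). Besides the main theorem, this needs a fast way to evaluate the Lov\'asz extension. We show that after a Grover search for one initial subgradient, it can be evaluated exactly at \emph{any} point with $\cO(M\log^2n)$ queries.

\subsection{Related work}

The closest earlier result is due to Garg, Kothari, Netrapalli, and Sherif~\cite[Theorem~4]{GKNS21}. They obtained a quadratic speedup for the particular functions $\max_iz_ix_i$, using Belovs's algorithm for group testing~\cite{Bel15} to learn~$z$. The algorithm of Ambainis and Montanaro for search with wildcards~\cite{AM14} is closely related. These algorithms identify the hidden function. That is not an option for us, since a 2-sparse function can already encode an arbitrary graph on $d$ vertices.

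Quantum gradient estimation simulates a subgradient query by a few evaluations~\cite{Jor05,CCLW20,AGGW20}. This gives speedups over classical algorithms that see only function values, but it leaves the number of iterations unchanged. The same is true of the quantum Frank-Wolfe algorithms of~\cite{CW21,HL25}.

Optimization by simulating a Schr\"odinger equation was developed by Leng, Hickman, Li, and Wu~\cite{LHLW23}, and its query complexity was studied by Chakrabarti et al.~\cite{CHW25}. Both use the usual quadratic kinetic energy. Classically, Maddison et al.~\cite{MPT18} analyzed other kinetic energies with a Lyapunov function of the same general form as ours. Our simulation step is an instance of the transducers of Belovs, Jeffery, and Yolcu~\cite{BJY24}; similar transducers were used for Hamiltonian simulation in~\cite{CGWZ26}.

For submodular minimization with bounded integer values, Chakrabarty, Lee, Sidford, and Wong~\cite{CLSW17} used the sparsity of the subgradients to get $\tO(nM^3)$ queries. Axelrod, Liu, and Sidford~\cite{ALS20} improved this to $\tO(nM^2)$. The quantum algorithm of Hamoudi, Rebentrost, Rosmanis, and Santha~\cite{HRRS19} uses $\tO(n^{5/4}M^{2.5})$ queries in this setting. Unlike ours, those bounds also hold for time.

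\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $a_+=\max(a,0)$, and $\dist$ denotes distance in the $\ell_\infty$-norm. The letters $C$ and $c$ without subscripts denote positive absolute constants that may change from line to line. The $\tO$-notation hides factors polylogarithmic in the dimension and in $1/\eps$ (or $M$).

\subsection{Computational model and quantum algorithms}

An evaluation query maps $|x\rangle|b\rangle$ to $|x\rangle|b\oplus f(x)\rangle$. Our algorithm queries points of a finite grid, and answers with inverse-polynomial additive error suffice (Appendix~\ref{app:grid}), so we ignore rounding elsewhere. \emph{Bounded-error} means correct with probability at least $9/10$ on every input.

\begin{theorem}[\cite{BCWZ99}; see {\cite[Corollary~2.2]{CW21}}]\label{thm:findall}
Given an upper bound $m$ on the number of marked elements of $[n]$, a quantum algorithm can find all of them with certainty using $\cO(\sqrt{nm}+m)$ queries.
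\end{theorem}

The next theorem says that many queries that barely change the state can be replaced by a few. It follows from the method of~\cite{BJY24}; Appendix~\ref{app:weak} has a direct proof.

\begin{theorem}[compressing weak queries]\label{thm:weak}
Let $\xi_0$ be a known unit vector and $U_1,\ldots,U_N$ known unitaries. Let $Q_1,\ldots,Q_N$ be diagonal matrices whose entries have absolute value at most~1 and can each be computed from one query. Put $\xi_j=U_jQ_j\xi_{j-1}$. For every $B\in[1,N]$ there is an algorithm with $\cO(B)$ queries and the following property. If
\[
N\sum_{j=1}^N\|(I-Q_j)\xi_{j-1}\|^2\le B^2,
\]
then for every set of basis states, with projector $\Pi$, the output lies in that set with probability at least $(\|\Pi\xi_N\|-1/10)_+^2$. The number of gates is polynomial in $N$ and in the cost of preparing $\xi_0$, applying the $U_j$, and computing the entries.
\end{theorem}

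\subsection{Convex functions with sparse gradients}

\begin{definition}
A function $f:\R^d\to\R$ is $r$-sparse if for every $x$ there is a $g\in\R^d$ with $\|g\|_1\le1$ and at most $r$ nonzero entries, such that $f(y)\ge f(x)+\ip{g}{y-x}$ for all $y$.
\end{definition}

Such an $f$ is convex and 1-Lipschitz in the $\ell_\infty$-norm. The domain $\cX\subseteq[-1,1]^d$ is a known nonempty compact convex set, on which we make no sparsity assumption. An \emph{$\eps$-minimizer} is an $x\in\cX$ with $f(x)\le\min_{\cX}f+\eps$.

\subsection{A particle on the torus}

Let $\T=\R/2\pi\Z$. A \emph{state} is a square-integrable function $\psi$ on $\T^d$ with $\|\psi\|\le1$. It may take values in a finite-dimensional ancilla space, and then $|\psi(q)|$ is the norm in that space. We write $\ev{O}=\ip{\psi}{O\psi}$, without normalizing. The momentum $p_i=-\ii\,\partial/\partial q_i$ has integer eigenvalues. Our kinetic energy is
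\[
K=\sum_{i=1}^d(1+|p_i|).
\]
Its domain is the space $H^1$ of functions with square-integrable first derivatives. We need the following form of the localization formula for $|p|$ (see Lieb and Yau~\cite{LY88}).

\begin{lemma}\label{lem:ims}
For $\psi\in H^1$ and a real Lipschitz function $W$ on $\T^d$,
\[
\ip{W\psi}{KW\psi}-\re\ip{W^2\psi}{K\psi}\le\sum_i\int_{-\pi}^{\pi}\!\int\frac{(W(q)-W(q+he_i))_+^2}{h^2}\,|\psi(q)|\,|\psi(q+he_i)|\,dq\,dh.
\]
\end{lemma}

\begin{proof}
Let $\kappa(h)=1/(4\pi\sin^2(h/2))$, which is at most $1/h^2$ on $[-\pi,\pi]$. Integrating the Fej\'er kernel gives $|j|=\int_{-\pi}^\pi(1-\cos jh)\kappa(h)\,dh$ for $j\in\Z$. Hence
\[
\ip{\varphi}{|p_i|\psi}=\frac12\iint\kappa(h)\,\overline{(\varphi-\varphi')}\,(\psi-\psi')\,dq\,dh,
\]
where a prime denotes evaluation at $q+he_i$. Now use the identity
\[
|W\psi-W'\psi'|^2-\re\big[\overline{(W^2\psi-W'^2\psi')}(\psi-\psi')\big]=(W-W')^2\re(\bar\psi\psi').
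\]
By symmetry we may drop the factor $1/2$ and integrate only over the pairs with $W>W'$.
\end{proof}

\section{Quantum algorithm for functions with sparse gradients}

Fix an $r$-sparse $f$ with $r\ge1$, and a target value $v$. Define the convex 1-Lipschitz functions
\[
f_0(x)=\dist(x,\cX),\qquad f_1(x)=f(x)-v,\qquad \bar f=\max(f_0,f_1).
\]
The algorithm works in phases. A phase receives $\Delta\in(0,2]$ and a point $x^0$ with $\bar f(x^0)\le\Delta$. It tries to find a point with $\bar f\le(1-c_0)\Delta$, for a small constant $c_0$. In the analysis of a phase we assume that the target is attainable: there is an $x^*\in\cX$ with $f(x^*)\le v$.

\subsection{One phase of the algorithm}

We first describe an ideal process in continuous space and time. Let $\lambda$ be the smallest power of~2 that is at least $C_3(d/\Delta)^3$. The \emph{scales} are the numbers $\mu=1,2,4,\ldots,\lambda^2$, and $J$ is the number of scales. Set
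\begin{equation}\label{eq:params}
u=C_2\log^2\lambda,\qquad \gamma=\frac{c_0\Delta}{200uJ},\qquad \eta=\frac{c_1\gamma}{r\log^2\lambda}.
\end{equation}
The absolute constants $c_0$, $c_1$, $C_2$ are fixed in the proofs below. The constant $C_3$ is chosen last, and is large enough that $\lambda\ge\max(d,2)$.

\paragraph{Walls.}
A point $q\in\T^d$ represents the vector $x(q)$ with entries $10\sin q_i$. Let $G_j(q)=f_j(x(q))$ for $j=0,1$. These functions are 10-Lipschitz in the $\ell_\infty$-norm, and $G_j\le11$ because $f_j(x^*)\le0$. At \emph{level} $\ell$ the walls and their force are
\[
V_j=\lambda(G_j-\ell)_+^2,\qquad V=V_0+V_1,\qquad \Phi=-\frac{\partial V}{\partial\ell}=2\lambda\sum_{j=0,1}(G_j-\ell)_+.
\]
Only $V_1$ depends on the oracle.

\paragraph{Cooling.}
Let $\beta(y)=\exp(-\frac1{y-1}-\frac1{5-y})$ for $1<y<5$, and $\beta(y)=0$ otherwise. Define
\[
\phi_{\pm1}(y)=\sin\beta(\pm y),\qquad \phi_0(y)=\cos(\beta(y)+\beta(-y)).
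\]
The squares of these three functions sum to~1. Hence the following map on one coordinate, which adds a fresh three-dimensional ancilla, is an isometry:
\[
S_\mu\psi=\sum_{s\in\{-1,0,1\}}|s\rangle\otimes e^{-\ii s\mu q}\,\phi_s(p/\mu)\,\psi .
\]
If the momentum has magnitude between $\mu$ and $5\mu$, then with some probability $S_\mu$ reduces this magnitude by~$\mu$.

\begin{algorithm}[hbt]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$v$, $\Delta$, and $x^0$ with $\bar f(x^0)\le\Delta$;}
For each scale $\mu$ independently, draw \emph{events} in $[0,1]$ from a Poisson process of rate $\gamma\mu$\;
Let $R(t)$ be the sum of $10u/\mu$ over all events up to time $t$, and give up if $R(1)>c_0\Delta$\;
Let the level at time $t$ be $\ell(t)=(1+c_0-4c_0t)\Delta+R(t)$\;
Let $\psi_0$ be a product of normalized bumps of radius $c_0\Delta/10$ around the points $\arcsin(x^0_i/10)$\;
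Between events, evolve by $\ii\,d\psi/dt=(K+V-\ii\eta V_1)\psi$\;
At an event of scale $\mu$, apply $S_\mu$ to each of the $d$ coordinates\;
\Output{$x(q)$, where $q$ is the measured position at time~1;}
\caption{The ideal process for one phase}
\label{alg:phase}
\end{algorithm}

Algorithm~\ref{alg:phase} defines the process. We call the list of events the \emph{schedule}; it does not depend on $f$. The bumps are rescalings of one fixed smooth function, so initially $\ev K=\cO(d/\Delta)$ and $V\psi_0=0$. The term $-\ii\eta V_1$ makes the norm of $\psi$ decrease, and we count the lost weight as failure. As long as $R(t)\le c_0\Delta$ we have
\begin{equation}\label{eq:level}
\Delta/2\le\ell(t)\le3.
\end{equation}
The $V_j$ are bounded operators on $H^1$ that depend continuously on $\ell$. So between events $\psi$ is continuous in $H^1$ and continuously differentiable in $L^2$, which justifies the differentiations below. Cooling also preserves $H^1$.

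\subsection{A Lyapunov function}

Fix a smooth $\chi:\R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and 0 outside $[-3/4,3/4]$. Define
\[
w_i(q_i)=\chi(\sin q_i)\,\frac{10\sin q_i-x_i^*}{10\cos q_i},\qquad D_i=\frac{w_ip_i+p_iw_i}2,\qquad D=\sum_iD_i.
\]
Where $\|x(q)\|_\infty\le5$, the operator $D$ generates dilations of $x$ around $x^*$. It is used only in the analysis. The $w_i$ are smooth, uniformly in $x_i^*\in[-1,1]$, so their Fourier coefficients satisfy
\[
\sum_{j\in\Z}(1+|j|)^3|\hat w_i(j)|\le C_1
\]
for an absolute constant $C_1$. In particular $|w_i|\le C_1$. We put $A=44(10C_1+1)$ and $c_0=1/(64A)$.

\begin{lemma}\label{lem:virial}
We have $\pm D\preceq C_1K$ and $\ii[K,D]\preceq C_1K$. Under~\eqref{eq:level}, we also have $\ii[V,D]\preceq-\frac\Delta2\Phi+AV$.
\end{lemma}

\begin{proof}
In the momentum basis, $D_i$ has entries $\hat w_i(j-k)(j+k)/2$, and
\[
|j+k|/2\le(1+|j-k|)\sqrt{(1+|j|)(1+|k|)}.
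\]
Taking the commutator with $|p_i|$ multiplies an entry by at most $|j-k|$ in absolute value. A matrix with entries bounded by $b_{j-k}$ has norm at most $\sum_jb_j$ (Schur's test). Applying this after dividing by the square root gives the first two claims.

The operator $\ii[V,D]$ is multiplication by $-\sum_j2\lambda(G_j-\ell)_+\ip{w}{\nabla G_j}$. Where $\|x\|_\infty\le5$ and $G_j>\ell$, convexity gives almost everywhere
\[
\ip{w}{\nabla G_j}=\ip{x-x^*}{\nabla f_j(x)}\ge f_j(x)-f_j(x^*)\ge\ell\ge\Delta/2.
\]
Where $\|x\|_\infty>5$ we have $G_0\ge4$, so $V\ge\lambda$ and $\Phi\le44\lambda\le44V$. Since $|\ip{w}{\nabla G_j}|\le10C_1$, in this region $\ii[V,D]+\frac\Delta2\Phi\le(10C_1+1)\Phi\le AV$.
\end{proof}

Let $a(t)=A(2-t)$. Our Lyapunov function is
\[
\cL(t)=\ev{D+a(t)(K+V)}.
\]
By Lemma~\ref{lem:virial} we have $D+aK\succeq0$ for $t\in[0,1]$, and
\begin{equation}\label{eq:ends}
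\cL(t)\ge\ev V\ge0,\qquad \cL(0)=\cO(d/\Delta).
\end{equation}

\subsection{The effect of the walls}

The next lemma is the only place where sparsity is used. Let $Y=\sum_i\min(p_i^2,\lambda^2)$.

\begin{lemma}\label{lem:sparse}
Let $W=\sqrt{V_1}$. For every state $\psi\in H^1$,
\[
\ip{W\psi}{KW\psi}-\re\ip{V_1\psi}{K\psi}\le\frac12\|V_1\psi\|^2+C\big(\ev\Phi+d+r\log^2\!\lambda\,\ev Y\big).
\]
\end{lemma}

\begin{proof}
Let $g=g(q)$ be a sparse subgradient of $f$ at $x(q)$; almost everywhere this is the gradient. The subgradient inequality bounds how much $f$ can \emph{decrease} when one coordinate moves:
\begin{equation}\label{eq:downhill}
(W(q)-W(q+he_i))_+\le\min\big(W(q),\,10\sqrt\lambda\,|g_i|\,|h|\big).
\end{equation}
Insert this into Lemma~\ref{lem:ims}. Write $\delta_{i,h}(q)=|\psi(q+he_i)-\psi(q)|$, and bound $|\psi(q+he_i)|$ by $|\psi(q)|+\delta_{i,h}(q)$. We split the result into three parts.

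For the part with $|\psi(q)|^2$ we use $\int_\R h^{-2}\min(W^2,b^2h^2)\,dh=4Wb$. Since $\|g\|_1\le1$, this part is at most $40\sqrt\lambda\ev W\le20\ev\Phi$.

The part with $\delta_{i,h}$ and $|h|\le1/\lambda$ is at most $d\cdot(2/\lambda)\cdot100\lambda\cdot2=400d$.

In the part with $\delta_{i,h}$ and $|h|>1/\lambda$, only the at most $r$ indices with $g_i(q)\ne0$ contribute for a given $q$. By Cauchy-Schwarz, first over $i$ and then over $q$, this part is at most
\[
\int_{1/\lambda<|h|\le\pi}\frac{\sqrt r\,\|V_1\psi\|}{h^2}\Big(\sum_i\|\delta_{i,h}\|^2\Big)^{1/2}dh.
\]
For such $h$ we have $|e^{\ii hj}-1|\le2|h|\min(|j|,\lambda)$ for all $j\in\Z$, so $\sum_i\|\delta_{i,h}\|^2\le4h^2\ev Y$. The integral is therefore at most
\[
4\ln(\pi\lambda)\sqrt{r\ev Y}\,\|V_1\psi\|\le\tfrac12\|V_1\psi\|^2+8r\ln^2(\pi\lambda)\ev Y.\qedhere
\]
\end{proof}

We will compare $Y$ with the rate at which cooling removes energy. Define
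\[
Z_\mu=\mu^2\sum_i\sin^2\beta(|p_i|/\mu),\qquad Z=\sum_\mu Z_\mu.
\]
If $2\le|j|\le\lambda^2$, then some scale has $|j|/\mu\in[2,4]$, where $\sin^2\beta\ge c$. For all other integers $j$ we have $\min(j^2,\lambda^2)\le|j|$. Hence
\begin{equation}\label{eq:YZ}
Y\preceq CZ+K.
\end{equation}

\begin{lemma}\label{lem:drift}
If $c_1$ is small enough, then between events and under~\eqref{eq:level},
\[
\frac{d\cL}{dt}\le-\frac\Delta4\ev\Phi-\eta\|V_1\psi\|^2+\gamma\ev Z+Cd.
\]
\end{lemma}

\begin{proof}
The derivative has three contributions. The Hamiltonian $K+V$ contributes $\ev{\ii[K+V,D]}$. The change of $a$ and $\ell$ contributes $-A\ev{K+V}+4c_0\Delta a\ev\Phi$, and $4c_0a\le1/8$. By Lemma~\ref{lem:virial}, these two together are at most
\begin{equation}\label{eq:two}
-\ev K-\tfrac38\Delta\ev\Phi.
\end{equation}
Absorption contributes $-2\eta\re\ip{V_1\psi}{(D+aK+aV)\psi}$. The commutator $[D,W]$ is multiplication by a purely imaginary function, so $\re\ip{V_1\psi}{D\psi}=\ip{W\psi}{DW\psi}$. Also $\ip{V_1\psi}{V\psi}\ge\|V_1\psi\|^2$. By Lemma~\ref{lem:sparse}, the contribution of absorption is thus at most
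\[
-2\eta\ip{W\psi}{(D+aK)W\psi}-\eta a\|V_1\psi\|^2+C\eta\big(\ev\Phi+d+r\log^2\!\lambda\,\ev Y\big).
\]
The first term is at most~0, and $a\ge1$. For small enough $c_1$, \eqref{eq:params} and~\eqref{eq:YZ} bound the last term by $\frac\Delta8\ev\Phi+Cd+\gamma\ev Z+\ev K$. Adding~\eqref{eq:two} finishes the proof.
\end{proof}

\subsection{The effect of cooling}

\begin{lemma}\label{lem:cool}
If $C_2$ is large enough and~\eqref{eq:level} holds just before an event of scale $\mu$, then the event changes $\cL$ by at most $(Cd-\ev{Z_\mu})/\mu$. Here $\ev{Z_\mu}$ refers to the state before the event.
\end{lemma}

\begin{proof}
We treat $K$, $D$ and $V$ in turn.

\paragraph{Kinetic energy.}
In the branches $s=\pm1$ the magnitude of the momentum drops by exactly $\mu$. So $\ev K$ drops by $\ev{Z_\mu}/\mu$.

\paragraph{Dilation.}
Abbreviating $\phi_s(p_i/\mu)$ to $\phi_s$, we have $S_\mu^\dagger D_iS_\mu=\sum_s\phi_s(D_i-s\mu w_i)\phi_s$. The terms with $w_i$, summed over $i$, contribute at most $C_1\ev{Z_\mu}/\mu$. Because $\sum_s\phi_s^2=1$, the operator $\sum_s\phi_sD_i\phi_s-D_i$ has entries
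\[
-\frac12\sum_s\big(\phi_s(j/\mu)-\phi_s(k/\mu)\big)^2\,\hat w_i(j-k)\,\frac{j+k}2 .
\]
An entry vanishes if both $|j|$ and $|k|$ are at least $5\mu$. Otherwise $|j+k|/2\le5\mu+|j-k|$. The $\phi_s$ are Lipschitz, so every entry has absolute value at most $C(1+|j-k|)^3|\hat w_i(j-k)|/\mu$. By Schur's test, $\ev D$ increases by at most $(C_1\ev{Z_\mu}+Cd)/\mu$.

\paragraph{Walls.}
We show that, up to a negligible error, cooling moves the particle no farther than the walls retreat. The bump $\beta$ satisfies the standard bound $\|\beta^{(m)}\|_\infty\le C^{m+1}(m!)^2$, so its Fourier transform decays like $e^{-c\sqrt{|\tau|}}$. Hence $\beta$ has finite norm $\int e^{c'\sqrt{|\tau|}}|\hat\beta(\tau)|\,d\tau$ for some $c'>0$. This norm is submultiplicative. Expanding sine and cosine in power series, we get
\[
\phi_s(y)=\int e^{\ii y\tau}\,d\nu_s(\tau)\qquad\text{with}\qquad\int e^{c'\sqrt{|\tau|}}\,d|\nu_s|(\tau)\le C
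\]
for complex measures $\nu_s$. Restricting the integral to $|\tau|\le u$ changes $S_\mu$ by at most $\lambda^{-6}$ in operator norm, if $C_2$ is large enough. Since $e^{\ii p\tau/\mu}$ is a translation by $\tau/\mu$, the isometry $S_\mu^{\otimes d}$ is within $2d\lambda^{-6}\le2\lambda^{-5}$ of an operator that enlarges supports by at most $u/\mu$ in each coordinate.

Let $\psi'$ be the state after the event, and let $\rho=10u/\mu$ be the rise of the level. For any $y$, splitting $\psi$ according to whether $G_j>y$ gives
\[
\|\mathbf 1_{G_j>y+\rho}\,\psi'\|\le\|\mathbf 1_{G_j>y}\,\psi\|+2\lambda^{-5}.
\]
Before the event we have $\ev{V_j}=\lambda\int_0^{11}2z\,\|\mathbf 1_{G_j>\ell+z}\,\psi\|^2dz$, and after it the same formula holds with $\ell+\rho$ and $\psi'$. So $\ev V$ increases by at most $C\lambda^{-4}\le C/\mu$.

The lemma follows because $C_1+1\le a\le2A$.
\end{proof}

Events of scale $\mu$ occur at rate $\gamma\mu$, so on average they cancel the term $\gamma\ev Z$ in Lemma~\ref{lem:drift}.

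\begin{theorem}\label{thm:ideal}
With probability at least $9/10$ over the schedule, $R(1)\le c_0\Delta$ and
\begin{equation}\label{eq:budget}
\cL(1)+\int_0^1\Big(\frac\Delta4\ev\Phi+\eta\|V_1\psi\|^2\Big)dt\le\frac{Cd}\Delta,
\end{equation}
where $C$ does not depend on $C_3$.
\end{theorem}

\begin{proof}
We have $\E[R(1)]=10\gamma uJ=c_0\Delta/20$, so the first condition fails with probability at most $1/20$. Let $\sigma$ be the first time at which $R$ exceeds $c_0\Delta$, or $\sigma=1$ if there is none. For the analysis we run the process up to and including time $\sigma$. Lemmas~\ref{lem:drift} and~\ref{lem:cool} give
\[
\cL(\sigma)+\int_0^\sigma\Big(\frac\Delta4\ev\Phi+\eta\|V_1\psi\|^2\Big)dt\le\cL(0)+Cd+\gamma\int_0^\sigma\ev Z\,dt+\sum_{\text{events}\,\le\,\sigma}\frac{Cd-\ev{Z_\mu}}\mu .
\]
Each summand is bounded and depends only on the scale of the event and on the schedule before it. So the expectation of the sum is
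\[
\E\int_0^\sigma\sum_\mu\gamma\mu\,\frac{Cd-\ev{Z_\mu}}\mu\,dt\le C\gamma Jd-\gamma\,\E\int_0^\sigma\ev Z\,dt.
\]
By~\eqref{eq:ends} and $\gamma J\le1$, the left-hand side of the previous inequality is nonnegative and has expectation $\cO(d/\Delta)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{From the ideal process to a query algorithm}

Call a schedule \emph{good} if it satisfies the conclusion of Theorem~\ref{thm:ideal}. The following discretization lemma is proved in Appendix~\ref{app:grid}.

\begin{lemma}\label{lem:grid}
Fix a schedule with $R(1)\le c_0\Delta$. There is a grid in $\T^d$ with $\poly(\lambda)$ points per coordinate such that, for every sufficiently large $N=\poly(\lambda)$, there is a sequence $\xi_0,\ldots,\xi_N$ on this grid (with ancillas) of the form in Theorem~\ref{thm:weak}, satisfying
\[
N\sum_j\|(I-Q_j)\xi_{j-1}\|^2\le2\int_0^1\|V_1\psi\|^2dt+1,\qquad \|\xi_N\|^2\ge\|\psi_1\|^2-\frac1{20},
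\]
and $\ip{\xi_N}{V\xi_N}\le\ip{\psi_1}{V\psi_1}+1$ at level $\ell(1)$.
\end{lemma}

\begin{theorem}\label{thm:phase}
A phase can be implemented with $\cO(\sqrt{rd}\,\Delta^{-1}\log^{2.5}\lambda)$ queries. If the target is attainable, it outputs an $x$ with $\bar f(x)\le(1-c_0)\Delta$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Fix a good schedule. By~\eqref{eq:budget} and~\eqref{eq:params},
\[
\int_0^1\|V_1\psi\|^2dt\le\frac{Cd}{\Delta\eta}\le\frac{Crd\log^5\lambda}{\Delta^2}.
\]
So we can apply Theorem~\ref{thm:weak} to the sequence of Lemma~\ref{lem:grid} with $B=C\sqrt{rd}\,\Delta^{-1}\log^{2.5}\lambda$. We use this value of $B$ on every input, which fixes the number of queries.

Next we check that little weight is absorbed. If $G_1-\ell\le\lambda^{-1/3}$, then $V_1\le\lambda^{-1/3}\Phi$. Otherwise $V_1\ge\lambda^{1/3}$, so $V_1\le\lambda^{-1/3}V_1^2$. Using $\eta\le\Delta$ and~\eqref{eq:budget}, we get
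\[
1-\|\psi_1\|^2=2\eta\int_0^1\ev{V_1}\,dt\le2\eta\lambda^{-1/3}\int_0^1\big(\ev\Phi+\|V_1\psi\|^2\big)dt\le\frac{Cd}{\lambda^{1/3}\Delta}.
\]
Finally, $\ell(1)\le(1-2c_0)\Delta$, so at time~1 every point with $\bar f>(1-c_0)\Delta$ has $V\ge\lambda c_0^2\Delta^2$. By~\eqref{eq:ends}, \eqref{eq:budget} and Lemma~\ref{lem:grid}, such points have weight at most $Cd/(\lambda\Delta^3)$ in $\xi_N$.

For large enough $C_3$, both losses are at most $1/20$. Then $\xi_N$ has weight at least $0.85$ on the desired points, and the phase succeeds with probability at least $0.9\,(\sqrt{0.85}-0.1)^2>1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be $r$-sparse, let $\cX\subseteq[-1,1]^d$ be a known nonempty compact convex set, and let $\eps\in(0,1/2]$. There is a bounded-error quantum algorithm that finds an $\eps$-minimizer of $f$ over $\cX$ using $\tO(\sqrt{rd}/\eps)$ evaluations of $f$. If $\ell_\infty$-nearest points in $\cX$ can be computed in polynomial time, it uses $\poly(d/\eps)$ gates.
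\end{theorem}

\begin{proof}
Take any $x^0\in\cX$. The minimum $f^*$ lies in $[f(x^0)-2,f(x^0)]$, and $\bar f(x^0)\le2$ for every $v$ in this interval. To \emph{test} $v$, run phases with $\Delta=2,2(1-c_0),2(1-c_0)^2,\ldots$ as long as $\Delta>\eps/3$, each starting from the output of the previous one. We check each output with one query and allow $\cO(\log(1/\eps))$ attempts per phase. The test fails if some phase runs out of attempts. The costs of the phases form a geometric series, so a test makes $\tO(\sqrt{rd}/\eps)$ queries.

If the test succeeds, we have an $x$ with $\bar f(x)\le\eps/3$, and a nearest point in $\cX$ has value at most $v+2\eps/3$. If $v\ge f^*$, the test fails with probability at most $\eps/100$, by Theorem~\ref{thm:phase} and a union bound. Do a binary search on $v$ until the interval has length at most $\eps/3$. With probability at least $9/10$, its lower end is then at most $f^*$, and we hold a point of $\cX$ whose value is at most its upper end plus $2\eps/3$. This point is an $\eps$-minimizer. The gate count follows from Theorem~\ref{thm:weak} and Appendix~\ref{app:grid}.
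\end{proof}

\section{Applications}

\subsection{Optimization with an $\ell_1$-constraint}

With an $\ell_1$-constraint we can first reduce the dimension. We use CountSketch~\cite{CCF04}, because it keeps the gradients sparse.

\begin{corollary}\label{cor:l1}
Suppose that in Theorem~\ref{thm:main} every $x\in\cX$ also satisfies $\|x\|_1\le k$, where $1\le k\le d$. Then $\tO(\sqrt{rk}/\eps^{2.5})$ evaluations suffice.
\end{corollary}

\begin{proof}
Let $s=\lceil C\log(2d)/\eps\rceil$ and $m=\lceil k/\eps\rceil$. For each $(t,i)\in[s]\times[d]$, independently choose a uniform bucket $h_t(i)\in[m]$ and a uniform sign $\sigma_{t,i}$. Define $H:\R^{sm}\to\R^d$ by
\[
(Hy)_i=\frac1s\sum_t\sigma_{t,i}\,y_{t,h_t(i)}.
\]
For a minimizer $x^*$, let $y^*_{t,j}=\sum_{i:h_t(i)=j}\sigma_{t,i}x_i^*$. Note that $\|x^*\|_2^2\le k$.

Each $y^*_{t,j}$ is a sum of independent centered terms of size at most~1, with total variance at most $k/m\le1$. Given the buckets and signs of $i$, the error $(Hy^*-x^*)_i$ is a sum of independent centered terms of size at most $1/s$, with total variance at most $k/(sm)\le\eps/s$. By Bernstein's inequality and a union bound, with probability at least $0.99$ we have $\|Hy^*-x^*\|_\infty\le\eps$ and $\|y^*\|_\infty\le b$, where $b=C\log(2sm)$.

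The function $y\mapsto f(bHy)/b$ is $rs$-sparse, since its subgradients include the vectors $H^Tg$. Minimize it to accuracy $\eps/b$ over the known convex set $\{y\in[-1,1]^{sm}:\dist(bHy,\cX)\le\eps\}$, which contains $y^*/b$. This takes $\tO(\sqrt{rs\cdot sm}/\eps)=\tO(\sqrt{rk}/\eps^{2.5})$ queries. If $y$ is the output, then a point of $\cX$ nearest to $bHy$ is a $3\eps$-minimizer. Rescale $\eps$, and keep the better of two independent runs.
\end{proof}

\subsection{Frank-Wolfe oracles}

Frank-Wolfe methods access a polytope $P$ through an oracle that, given $x$, returns a vertex $\theta$ maximizing $\ip x\theta$. They certify their progress by an affine lower bound on the loss. Call an affine function an \emph{$\eps$-certificate} for a loss $L$ if it is at most $L$ everywhere and its minimum over $P$ is at least $\min_PL-\eps$.

\begin{corollary}\label{cor:fw}
Let $P$ be an unknown polytope in the unit $\ell_1$-ball whose vertices have at most $r$ nonzero entries. Let $L:\R^d\to\R$ be a known convex function that is 1-Lipschitz in the $\ell_1$-norm. A bounded-error quantum algorithm can find an $\eps$-certificate, and estimate $\min_PL$ to within $\eps$, with $\tO(\sqrt{rd}/\eps)$ oracle calls.
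\end{corollary}

\begin{proof}
Assume $L(0)=0$, and let $\cX$ be the set of $(x,t)\in[-1,1]^{d+1}$ such that $\ip x\theta-2t\le L(\theta)$ for all $\theta\in\R^d$. This set contains the tangents of $L$ at all points of the unit $\ell_1$-ball. By the minimax theorem, $\min_PL=-3\min_{\cX}f$, where
\[
f(x,t)=\tfrac13\big(\max_{\theta\in P}\ip{-x}\theta+2t\big).
\]
This $f$ is $(r+1)$-sparse and takes one oracle call to evaluate. Apply Theorem~\ref{thm:main} with error $\eps/3$.
\end{proof}

\subsection{Submodular function minimization}

A function $F:2^{[n]}\to\Z$ is \emph{submodular} if $F(S\cup\{i\})-F(S)\ge F(T\cup\{i\})-F(T)$ whenever $S\subseteq T$ and $i\notin T$. Suppose $|F|\le M$. For an ordering $\pi$ of $[n]$, let $g^\pi_i=F(S\cup\{i\})-F(S)$, where $S$ is the set of elements that precede $i$. The \emph{Lov\'asz extension} is $\hat F(x)=\max_\pi\ip{g^\pi}x$. We use the following standard facts~\cite{Lov83}:
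\begin{itemize}
\item The maximum is attained by every $\pi$ that sorts $x$ in decreasing order.
\item For $x\in[0,1]^n$ we have $\hat F(x)=\int_0^1F(\{i:x_i>t\})\,dt-F(\emptyset)$.
\end{itemize}
In particular $\sum_{i\in S}g_i^\pi\le F(S)-F(\emptyset)$ for all $S$, with equality for $S=[n]$. Taking $S=\{i:g_i^\pi>0\}$ shows that the positive entries sum to at most $2M$ and the others to at least $-2M$. So $g^\pi$ is an integer vector of $\ell_1$-norm at most $4M$, and $\hat F/(4M)$ is $4M$-sparse.

Chakrabarty et al.~\cite{CLSW17} update $g^\pi$ after a sparse change of $x$, using monotonicity and binary search. Combining their idea with radix sort handles arbitrary changes.

\begin{lemma}\label{lem:radix}
Given $g^{\pi_0}$ for one ordering $\pi_0$, one can deterministically compute $g^\pi$ for any ordering $\pi$ with $\cO(M\log^2n)$ queries to $F$.
\end{lemma}

\begin{proof}
A \emph{split} moves a subset $U$ to the front of an ordering, keeping the relative order inside $U$ and inside its complement. Label each element by its position in $\pi$. Splitting by each bit of the label, least significant first, turns $\pi_0$ into $\pi$ in $\lceil\log n\rceil$ splits.

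Let $g$ and $g'$ be the vectors before and after a split, where $g$ is known. Elements of $U$ only lose predecessors, and the other elements only gain them. By submodularity, $g'-g$ is nonnegative on $U$ and nonpositive on its complement. So an interval of the new ordering that lies within one of these two parts contains a changed entry if and only if $g'-g$ has nonzero sum over it. The sum of $g'$ over an interval telescopes, so this test costs two queries. At most $8M$ entries change, and binary search finds them and their new values with $\cO(M\log n)$ queries.
\end{proof}

\begin{theorem}\label{thm:sfm}
There is a bounded-error quantum algorithm that finds a minimizer of a submodular function $F:2^{[n]}\to\{-M,\ldots,M\}$ using $\tO(\sqrt nM^{2.5})$ queries and $\poly(n,M)$ gates.
\end{theorem}

\begin{proof}
Fix an ordering $\pi_0$, and find $g^{\pi_0}$ with $\cO(\sqrt{nM}+M)$ queries by Theorem~\ref{thm:findall}. Running the procedure of Lemma~\ref{lem:radix} reversibly, we can then evaluate $\hat F$ in superposition with $\cO(M\log^2n)$ queries. Apply Theorem~\ref{thm:main} to $\hat F/(4M)$ on $[0,1]^n$ with $\eps=1/(8M)$. After $\tO(\sqrt{nM}\cdot M)$ evaluations we have an $x$ with $\hat F(x)\le\min F-F(\emptyset)+1/2$. Since $F$ is integer-valued, one of the sets $\{i:x_i>t\}$ is a minimizer. These sets are prefixes of an ordering $\pi$ that sorts $x$, so we can read off the best one from $g^\pi$.
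\end{proof}

\section{Query lower bounds}\label{sec:lower}

The hard instances in this section are known: the first family is from~\cite{GKNS21} (see also~\cite{CCLW20}), and the second is from~\cite{CLSW17}. We include short proofs that fit our oracles. Both families hide a string that can be recovered from a minimizer.

\begin{lemma}\label{lem:adv}
Consider oracles indexed by the vertices $z$ of the $d$-dimensional hypercube. Suppose that for each query, the edges whose endpoints give different answers can be oriented so that every vertex has outdegree at most~2. Then identifying $z$ with bounded error takes $\Omega(\sqrt d)$ quantum queries.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the adjacency matrix of the hypercube, and let $\Gamma_x$ keep only the edges distinguished by query $x$. The spectral adversary method~\cite{BSS03} gives the lower bound $\Omega(\|\Gamma\|/\max_x\|\Gamma_x\|)$. We have $\|\Gamma\|=d$. Also $\Gamma_x=E+E^T$ for a $0/1$-matrix $E$ with row sums at most~2 and column sums at most $d$, so $\|\Gamma_x\|\le2\sqrt{2d}$.
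\end{proof}

\begin{theorem}\label{thm:lb}
Finding a $1/2$-minimizer of a 1-sparse function over $[-1,1]^d$ with bounded error takes $\Omega(d)$ classical queries and $\Omega(\sqrt d)$ quantum queries, even if each query also returns a subgradient.
\end{theorem}

\begin{proof}
For $z\in\{-1,1\}^d$ let $f_z(x)=\max_iz_ix_i$. The oracle returns the value and the subgradient $z_ie_i$ for the smallest maximizing index $i$. A $1/2$-minimizer has $z_ix_i\le-1/2$ for all $i$, so it reveals $z$. If flipping $z_i$ changes the answer to a query, then $i$ is the returned index at one of the two endpoints. Orienting the edge away from that endpoint gives outdegree at most~1, so Lemma~\ref{lem:adv} applies.

For the classical bound we follow~\cite{GKNS21} and take $z$ uniform. To answer a query $x$, expose the unexposed bits in order of decreasing $|x_i|$, breaking ties by index, until one has $z_ix_i\ge0$ or none is left. The exposed bits determine the answer, and on average at most two new ones are needed. An algorithm that leaves a bit unexposed succeeds with probability at most $1/2$, so $\Omega(d)$ queries are necessary.
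\end{proof}

Using only the first $\lfloor k\rfloor$ coordinates gives the second row of Table~\ref{tab:results}. The same bounds hold for finding a $1/2$-certificate in Corollary~\ref{cor:fw}: for $L=\|\cdot\|_1$ and $P=\mathrm{conv}\{z_1e_1,\ldots,z_de_d\}$, the oracle is the one above and a certificate reveals $z$.

\begin{theorem}
Minimizing a submodular function $F:2^{[n]}\to\{0,1,2\}$ with bounded error takes $\Omega(n)$ classical queries and $\Omega(\sqrt n)$ quantum queries.
\end{theorem}

\begin{proof}
For $T\subseteq[n]$ let $F_T(S)=[S\setminus T\ne\emptyset]+[T\setminus S\ne\emptyset]$. Both terms are submodular, and $T$ is the unique minimizer. A query has three possible answers, which gives the classical bound. If flipping the membership of $i$ in $T$ decreases $F_T(S)$, then $S\setminus T=\{i\}$ or $T\setminus S=\{i\}$. So orienting edges towards the smaller answer gives outdegree at most~2, and Lemma~\ref{lem:adv} applies.
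\end{proof}

\section{Future work}

Several questions remain.
\begin{itemize}
\item Is sparsity needed? Our bound gives no speedup when $r$ is close to $d$. The factor $\sqrt r$ comes from one use of Cauchy-Schwarz in Lemma~\ref{lem:sparse}. We do not know whether $\tO(\sqrt d)$ queries suffice, at constant $\eps$, for all convex functions that are 1-Lipschitz in the $\ell_\infty$-norm.
\item Our lower bounds do not address the dependence on $\eps$ and $M$. In particular, the extra factor $\eps^{-1.5}$ in Corollary~\ref{cor:l1} may be an artifact of hashing.
\item Can the gate count be reduced enough to give a speedup in running time, for instance for submodular minimization?
\item For smooth losses such as that of Lasso, Frank-Wolfe makes only $\cO(1/\eps)$ oracle calls, so Corollary~\ref{cor:fw} does not help. Do $\tO(1/\sqrt\eps)$ quantum calls suffice on polytopes with sparse vertices?
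\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Let $\alpha=B/N$, $b=1-\alpha$ and $s=\sqrt{1-b^2}$, so $s^2\ge\alpha$. Define
\[
M_j=(bI-Q_j)(I-bQ_j)^{-1},\qquad v_j=-\frac1s(I-bQ_j)\xi_{j-1}.
\]
The map $z\mapsto(b-z)/(1-bz)$ preserves the unit disk, so $M_j$ is a diagonal contraction. We have $M_jv_j=(Q_j-bI)\xi_{j-1}/s$, and hence
\begin{equation}\label{eq:rot}
\begin{pmatrix}b&s\\-s&b\end{pmatrix}\begin{pmatrix}\xi_{j-1}\\M_jv_j\end{pmatrix}=\begin{pmatrix}Q_j\xi_{j-1}\\v_j\end{pmatrix}.
\end{equation}
Since $I-bQ_j=\alpha I+b(I-Q_j)$, the vector $v=v_1\oplus\cdots\oplus v_N$ satisfies
\[
\|v\|^2\le\sum_j\Big(2\alpha+\frac2\alpha\|(I-Q_j)\xi_{j-1}\|^2\Big)\le4B.
\]

Consider the direct sum of one \emph{public} copy and $N$ \emph{private} copies of the state space, and define a contraction $T$ on it as follows. First apply $M_1\oplus\cdots\oplus M_N$ to the private copies. Then, for $j=1,\ldots,N$, apply the rotation in~\eqref{eq:rot} to the public copy and the $j$th private copy, followed by $U_j$ on the public copy. By~\eqref{eq:rot}, $T(\xi_0\oplus v)=\xi_N\oplus v$.

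Only the first step needs the oracle. We implement it with two queries, by computing the diagonal entry, rotating a fresh flag qubit so that this entry becomes the amplitude of $|0\rangle$, and uncomputing. The circuit then acts as $T$ on the branch where the flag is~0.

Now take $m=\lceil1600B\rceil$ public copies. Apply $T$ once to each of them, always with the same private copies and with a fresh flag. On the branch where all flags are~0, this is a contraction that maps $(\xi_0^{\oplus m}\oplus v)/\sqrt m$ to $(\xi_N^{\oplus m}\oplus v)/\sqrt m$. The algorithm starts from the known unit vector $(\xi_0^{\oplus m}\oplus0)/\sqrt m$ instead. That branch then ends within distance $2\|v\|/\sqrt m\le1/10$ of $(\xi_N^{\oplus m}\oplus0)/\sqrt m$. Measuring, and discarding the flags and the index of the copy, gives the claimed probability. The number of queries is $2m=\cO(B)$.\qed

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

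Let $\zeta=\lambda^{-3}$. Every event raises the level by at least $\lambda^{-2}$, so there are at most $\lambda^2$ events. On the grid $(2\pi\Z_m/m)^d$, define $p_i$ through the discrete Fourier transform, with eigenvalues in $(-m/2,m/2]$. Define $K$, $V_j$ and $S_\mu$ by the same formulas as on the torus. We identify trigonometric polynomials of degree less than $m/2$ in each variable with vectors on the grid, through their Fourier coefficients. All evolutions are contractions, on the torus and on the grid. So by Duhamel's formula, replacing the $V_j$ by nonnegative functions within $\zeta$ of them changes the state by $\cO(\zeta)$ at all times.

\paragraph{Space.}
The $V_j$ are bounded by $\cO(\lambda)$ and are $\cO(\lambda)$-Lipschitz. Convolve them in each variable with the Fej\'er kernel of degree $n_0$. For some $n_0=\poly(\lambda)$ this gives nonnegative trigonometric polynomials $\tilde V_j$ within $\zeta$ of $V_j$. We may also assume that truncating each bump to degree $n_0$ and renormalizing changes $\psi_0$ by at most $\zeta$. Let $\xi_0$ be the resulting product state.

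Start both evolutions in $\xi_0$, use the potentials $\tilde V_j$, and expand in a Dyson series in these potentials. The terms of order $n$ have total norm at most $(C\lambda)^n/n!$, so we can stop at order $n_1=\cO(\lambda)$ with error $\zeta$. Each factor $\tilde V_j$ changes a momentum by at most $n_0$, and each event changes it by at most $\lambda^2$. If $m>2(n_0(n_1+2)+\lambda^4)$, then no momentum wraps around, even after one more multiplication by $\tilde V_j$. The retained terms are then identical on the torus and on the grid.

It follows that at all times $\|\psi\|^2$, $\ev V$ and $\|V_1\psi\|^2$ differ by $\cO(\lambda^2\zeta)=\cO(1/\lambda)$ between the ideal process and the grid process with the original $V_j$. An error of $\lambda^{-4}$ in the values of $f$ changes $V_1$ by $\cO(\zeta)$, and is covered by the same estimate.

\paragraph{Time.}
Cut $[0,1]$ into $N$ equal steps. Freeze the level at the start of each step, and postpone each event to the end of its step. Let $Q_j=e^{-(\ii+\eta)V_1/N}$. Let $U_j$ consist of $e^{-\ii V_0/N}$, then $e^{-\ii K/N}$, then the cooling operations of step $j$, extended to unitaries. On the grid all operators have norm $\poly(\lambda)$, so by the first-order product formula $\xi_j$ is within $\poly(\lambda)/N$ of the grid process at time $j/N$.

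We have $|1-e^{-z}|\le|z|$ for $\re z\ge0$, and $\eta\le1$. Therefore
\[
N\sum_j\|(I-Q_j)\xi_{j-1}\|^2\le\frac2N\sum_j\|V_1\xi_{j-1}\|^2=2\int_0^1\|V_1\psi\|^2dt+\cO(1/\lambda)+\poly(\lambda)/N.
\]
Taking $C_3$ and $N=\poly(\lambda)$ large enough gives all three claims.

Each entry of $Q_j$ is computed from one evaluation of $f$. The factors of $\xi_0$, of $e^{-\ii K/N}$ and of the cooling operations act on spaces of dimension $\cO(m)$, so they have circuits of polynomial size. So does $e^{-\ii V_0/N}$, if distances to $\cX$ can be computed in polynomial time.\qed

\end{document}
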